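# Optimal rates for local Hölder exponent estimation in strongly mixing continuous time processes

Claude

*Autonomous unpublished manuscript*

Running head: Optimal rates for the local Hölder exponent

**Abstract:** A multivariate process is observed over $[0,T]$ with resolution $\delta$. Its mixing coefficients are $O(u^{-b})$. The $k$-th powers of its normalized increments have $\nu>1$ bounded moments and a bias of order $\beta$. For sampled data and $1/b+2/\nu\neq1$, we show that the minimax rate for the local Hölder exponent is
$$\delta^\beta+\frac{\sigma}{\ln(e+\sigma\delta^{-\beta})},\qquad \sigma=T^{-\theta},\quad \theta=\min\Big\{\frac12,\frac{b(\nu-1)}{\nu(b+1)}\Big\}.$$
When $1/b+2/\nu<1$, and for nested grids satisfying mild growth conditions, the same formula with $\sigma=(\ln\ln T/T)^{1/2}$ is the exact almost sure rate. It is attained without knowing $\beta$. Conversely, for every sequence of estimators there is a fixed stationary process on which, almost surely, that sequence does no better. The lower bounds hold once the constant defining the class is large enough.

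MSC 2020: 62G05, 62G20, 62C20, 62M09, 60G17

Keywords: Hölder exponent, strong mixing, almost sure rate, minimax rate, adaptation.

## 1 Introduction

For Gaussian processes, estimation of path regularity from increments is well understood: see Constantine and Hall (1994), Istas and Lang (1997) and Kent and Wood (1997). Chan and Wood (2004) and Bennedsen (2020) treat transformed and conditionally Gaussian models. Gloter and Hoffmann (2007) and Chong et al. (2024) obtain minimax rates in parametric fractional models.

Less is known without such structure. Golovkine et al. (2022) give concentration bounds for independent noisy curves, and Maissoro et al. (2024) for weakly dependent curves. Han and Schied (2021) and Cont and Das (2026) work path by path. The general error bound of Cont and Das is logarithmic in the mesh, and they obtain a polynomial rate for fractional Brownian motion.

The closest work is that of Blanke (2004), and of Blanke (2002) for sampled data. It concerns one strongly mixing process observed over $[0,T_n]$, whose increments satisfy, on average over time,
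$$E\|X_{t+h}-X_t\|^k=h^{k\gamma}\big(m+O(h^\beta)\big).$$
Theorem 3.2 of Blanke (2004) compares two fixed multiples of a small lag $\delta_n$ and estimates $\gamma$ with almost sure error
$$O\big(\delta_n^\beta+\sqrt{\ln T_n/T_n}\,\big).\tag{1.1}$$
It assumes an exponential moment and mixing coefficients $O(u^{-b})$ with $b>3$.

We determine the best rate that can be obtained with the same smallest lag. Assume only $\nu$ moments for the normalized $k$-th powers, with $1/b+2/\nu<1$. Under an exponential moment this means $b>1$. For nonincreasing $\delta_n$ with $\ln(1/\delta_n)$ at most a power of $\ln T_n$, we replace (1.1) by
$$O\Big(\delta_n^\beta+\frac{\sigma_n}{\ln(e+\sigma_n\delta_n^{-\beta})}\Big),\qquad\sigma_n=\sqrt{\frac{\ln\ln T_n}{T_n}}.\tag{1.2}$$
The estimator uses neither $\beta$ nor an estimate of it. For example, if $\delta_n\asymp T_n^{-a}$ with $a>1/(2\beta)$, the rate is $\sqrt{\ln\ln T_n}/(\sqrt{T_n}\ln T_n)$, which is faster than $T_n^{-1/2}$.

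For data sampled on nested grids with $T_{n+1}/T_n$ bounded, we prove that (1.2) cannot be improved, not even in its iterated logarithm. When $1/b+2/\nu>1$, we obtain the slower minimax rate and the corresponding almost sure upper bound.

Section 2 gives the assumptions and a deviation inequality. Section 3 presents the estimators and the upper and lower bounds. Section 4 discusses completely recorded paths and the limits of the results. Proofs are in Section 5.

## 2 Preliminary results

Let $\{X_t,t\in\mathbb R\}$ be a measurable process with values in $(\mathbb R^d,\|\cdot\|)$. Its strong mixing coefficient is
$$\alpha(u)=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ t\in\mathbb R,\ A\in\sigma(X_s,s\le t),\ B\in\sigma(X_s,s\ge t+u)\big\}.$$
Let $0<\delta\le1/4$. We treat two observation schemes together.

- In the *continuous scheme*, the path is recorded over $[0,T]$, and $\mu$ is Lebesgue measure.
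- In the *sampled scheme*, only the $X_{i\delta}$ with $0\le i\delta\le T$ are recorded, and $\mu$ gives mass $\delta$ to each multiple of $\delta$.

In both schemes the estimators of Section 3 use only lags that are multiples of $\delta$.

Fix $k\ge1$, $\nu>1$, $b>0$, $\beta>0$ and $K\ge1$. For an interval $I\subset[0,\infty)$ of length $|I|\ge1$, put
$$S_I(h)=\frac1{\mu(I)}\int_I\|X_{t+h}-X_t\|^k\,\mu(dt).$$
We write $X\in\mathcal C$ if there are $\gamma>0$ and $m\in[1/K,K]$ such that the following conditions hold for all $0<h\le1/K$.

**(A1)** $Y_t(h):=h^{-k\gamma}\|X_{t+h}-X_t\|^k$ satisfies $\sup_{t\ge0}EY_t(h)^\nu\le K$.

**(A2)** $\alpha(u)\le Ku^{-b}$ for $u\ge1$.

**(A3)** $|h^{-k\gamma}ES_I(h)-m|\le K(h^\beta+|I|^{-1/2})$ for every such interval $I$.

Then $\gamma$ is the largest exponent for which $\sup_{t\geq0} E\|X_{t+h}-X_t\|^k=O(h^{k\gamma})$.

We call $1/b+2/\nu<1$ the *regular case* and $1/b+2/\nu>1$ the *irregular case*. Sections 2 and 3 assume that one of them holds. For $x\ge1$, set
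$$\theta=\min\Big\{\frac12,\frac{b(\nu-1)}{\nu(b+1)}\Big\},\qquad \sigma=(x/T)^\theta .$$
In the regular case $\theta=1/2$, and we take $S(h)=S_{[0,T-1]}(h)$.

In the irregular case, cut $[0,T-1]$ into $2q$ equal intervals, where $q=\lceil4x\rceil$. We take for $S(h)$ a median of the $q$ values $S_I(h)$ computed on the odd-numbered intervals. This is the median of means of Nemirovsky and Yudin (1983), used for mixing data by Lerasle and Oliveira (2011).

**Theorem 2.1** *There are constants $c_0,C,T_0>0$, depending only on $k,\nu,b,K$, such that for $X\in\mathcal C$, $T\ge T_0$, $1\le x\le c_0\ln T$ and $0<h\le1/K$,*
$$P\big(|h^{-k\gamma}S(h)-m|>C(\sigma+h^\beta)\big)\le Ce^{-x}.$$

**Remarks:**

- Stationarity is not assumed. In the regular case, (A3) is used only for $I=[0,T-1]$. It is then the bias condition of Blanke (2004, Lemma 2.1(b)), written as a bound for all small lags instead of a limit along the chosen lags.
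- A real stationary Gaussian process with $E(X_h-X_0)^2=ch^{2\gamma}(1+O(h^\beta))$, $c>0$, satisfies (A1) and (A3) for every $\nu$ and a suitable $K$. The Ornstein–Uhlenbeck process also satisfies (A2) for every $b$, and has $\gamma=1/2$, $\beta=1$.
- The exponent $\theta$ is the one in the Marcinkiewicz–Zygmund law for mixing sequences; see Rio (2017, Chapter 3).

## 3 Estimation of $\gamma$

Put
$$L=\ln(e+\sigma\delta^{-\beta}),\qquad \psi(\sigma,\delta)=\delta^\beta+\sigma/L .$$
From now on, constants and the thresholds implied by "large" and "small" may also depend on $\beta$ and on the quantities $\Lambda$, $\gamma_0$ introduced below.

### 3.1 Estimators with distant lags

Let $\ell_j=2^{2^j}$, and let $J$ be the largest $j\geq0$ with $\ell_j\le\delta^{-1/2}$. For $0\le j\le J$, define
$$\hat\gamma_j=\frac{\ln S(\ell_j\delta)-\ln S(\delta)}{k\ln\ell_j},$$
with $\hat\gamma_j=0$ if either value of $S$ vanishes. This is the usual two-lag estimator, except that the ratio of the lags may grow. Widely separated scales are also used by Cont and Das (2026).

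Let $j_\beta$ be the largest $j\le J$ with $(\ell_j\delta)^\beta\le\sigma$, or $0$ if there is none. To select $j$ without knowing $\beta$, we use the method of Lepski (1990). Fix a positive nondecreasing sequence $\Lambda(0),\Lambda(1),\dots$ and set
$$\hat\jmath=\max\big\{j\le J:\ |\hat\gamma_j-\hat\gamma_i|\le\Lambda(J-i)\,\sigma2^{-i}\text{ for all }i\le j\big\},\qquad\hat\gamma=\hat\gamma_{\hat\jmath}.$$

**Theorem 3.1** *Let $X\in\mathcal C$, in either scheme. Let $T$ be large, $\delta$ small and $1\le x\le c_0\ln T$.*

*(a) We have $P\big(|\hat\gamma_{j_\beta}-\gamma|>C\psi(\sigma,\delta)\big)\le Ce^{-x}$.*

*(b) There is $\Lambda_0$, depending only on $k,\nu,b,K$, such that if $\sup_i\Lambda(i)>\Lambda_0$, then*
$$P\Big(|\hat\gamma-\gamma|>C\big(\delta^\beta+\Lambda(J-j_\beta)\,\sigma/L\big)\Big)\le C(J+2)e^{-x}.$$

### 3.2 Almost sure rates

Consider a sequence of designs such that, for some $A_0$ and all large $n$,
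$$T_n\uparrow\infty,\qquad\delta_n\downarrow0,\qquad\ln(1/\delta_n)\le(\ln T_n)^{A_0}.\tag{3.1}$$
Monotonicity need not be strict. In the sampled scheme, (A3) is assumed for each grid. Put
$$\sigma_n=(\ln\ln T_n/T_n)^\theta,\qquad\psi_n=\psi(\sigma_n,\delta_n).$$
We recompute $\hat\gamma$, with $x=2\ln\ln(T_n/\delta_n)$, only when $T_n$ has at least doubled or $\delta_n$ has at least halved since the last computation. Let $\gamma_n^*$ be the latest value available at stage $n$.

**Theorem 3.2** *Let $X\in\mathcal C$, in either scheme, and assume (3.1). Suppose that one of the following holds:*

*(a) $\Lambda$ is a constant greater than $\Lambda_0$;*

*(b) $\Lambda(i)=1+i$, and $\ln(1/\delta_n)/\ln T_n\to a\in[0,\infty]$ with $a\beta\ne\theta$.*

*Then, for a constant $C$ depending only on the class, $\Lambda$ and the designs,*
$$\limsup_{n\to\infty}\frac{|\gamma_n^*-\gamma|}{\psi_n}\le C\quad\text{a.s.}$$

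Neither choice uses $\beta$. In the regular case, choice (b) uses none of $\beta,\nu,b,K$.

### 3.3 Lower bounds

Both results concern the sampled scheme. They are stated for real processes; multiplying by a unit vector extends them to any dimension and norm. Fix $\gamma_0\in(0,1)$, and let $K\ge K_0$, where $K_0$ depends only on $k,\nu,b,\beta,\gamma_0$.

**Theorem 3.3** *There is $c>0$ such that, for $x\ge1$, $T/x$ large and $\delta$ small, every estimator $\check\gamma$ based on the sample satisfies*
$$\sup_{X\in\mathcal C}P\big(|\check\gamma-\gamma|\ge c\,\psi(\sigma,\delta)\big)\ge e^{-x}/4 .$$
*The supremum may be restricted to two stationary processes with continuous paths, whose exponents are $\gamma_0$ and $\gamma_0+O(\psi(\sigma,\delta))$.*

Thus Theorem 3.1(a) is optimal in $T$, in $\delta$ and in the confidence level. In this bound the unfavourable process changes with $T$. The next theorem provides a single one.

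**Theorem 3.4** *In the regular case, assume (3.1), that $T_{n+1}/T_n$ is bounded, and that each $\delta_n/\delta_{n+1}$ is an integer. There is $c>0$ with the following property. For every sequence of estimators $\check\gamma_n$ based on the samples at stage $n$, there is a stationary $X\in\mathcal C$ such that*
$$\limsup_{n\to\infty}\frac{|\check\gamma_n-\gamma|}{\psi_n}\ge c\quad\text{a.s.}$$
*This process has continuous paths, finite range of dependence and uniformly sub-Gaussian normalized increments. Its exponent can be taken arbitrarily close to $\gamma_0$.*

In particular, geometric mixing and exponential moments do not improve the rate (1.2).

## 4 Discussion

### 4.1 Comparison with a completely recorded path

Blanke (2004) notes that in the continuous scheme the rate can be improved at will by reducing the lag. In the limit, the error vanishes.

**Proposition 4.1** *Let $X\in\mathcal C$ in the continuous scheme, with any $\nu>1$ and $b>0$. Put*
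$$Q_T(h)=\int_0^{T-1}\|X_{t+h}-X_t\|^kdt,\qquad\gamma_T^\circ=\liminf_{j\to\infty}\frac{\ln Q_T(2^{-j})}{k\ln2^{-j}}.$$
*Almost surely, $\gamma_T^\circ=\gamma$ for all large $T$.*

A lower bound therefore requires a finite resolution, which is why Section 3.3 concerns sampled data.

### 4.2 Scope of the results

In Gaussian models, finer sampling supplies more nearly independent increments and yields polynomial gains. Over $\mathcal C$, the gain is only logarithmic once $\delta^\beta<\sigma$. The reason is that the whole profile of the increment moments across scales can vary randomly in time. Our lower bounds use conditionally Gaussian processes of this kind.

Some questions remain open. On the boundary $1/b+2/\nu=1$, decreasing $b$ gives upper bounds with every $\theta<1/2$, but we do not determine the exact rate. In the irregular case the estimators use $\theta$, and we prove no analogue of Theorem 3.4. The constants are not optimized.

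## 5 Proofs

### 5.1 Proof of Theorem 2.1

As in Blanke (2004), we combine truncation, blocking and Rio's coupling lemma (Rio, 2017, Lemma 5.2). That lemma states the following. Let $|V|\le M$, let $\mathcal F$ be a $\sigma$-field, and let $\xi$ be uniform and independent of $\mathcal F\vee\sigma(V)$. There is an $\mathcal F\vee\sigma(V,\xi)$-measurable variable $V^*$, distributed as $V$ and independent of $\mathcal F$, with
$$E|V-V^*|\le4M\alpha(\mathcal F,\sigma(V)).$$

Write $Y_t=Y_t(h)$ and $\bar Y_I=h^{-k\gamma}S_I(h)$.

**Lemma 5.1** *Let $H\ge1$ and $N=2H^{\nu/b}\le U=|I|$. Put*
$$\Gamma=\int_0^H\!\!\int_0^Ny\min\{(1+u)^{-b},(1+y)^{-\nu}\}\,du\,dy.$$
*Then, for $x\ge1$ and $z>0$,*
$$P\Big(|\bar Y_I-E\bar Y_I|>C\Big(\sqrt{\frac{\Gamma x}U}+\frac{NHx}U\Big)+z\Big)\le4e^{-x}+\frac{CH^{1-\nu}}z.$$

*Proof.* Note that $\mu(I)\asymp U$. Replacing $Y_t$ by $Y_t\wedge H$ changes $\bar Y_I-E\bar Y_I$ by at most $2KH^{1-\nu}$ in $L^1$.

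Cut $I$ into at most $2U/N$ consecutive blocks $I_i$ of length $N$, the last possibly shorter. Let $V_i=\int_{I_i}(Y_t\wedge H)\,d\mu$, so that $0\le V_i\le CNH$. Hoeffding's covariance identity gives
$$\operatorname{Cov}(Y_s\wedge H,Y_t\wedge H)=\int_0^H\!\!\int_0^H\operatorname{Cov}(1_{Y_s>y},1_{Y_t>y'})\,dy\,dy'.$$
By (A1) and (A2), the integrand is bounded in modulus by
$$C\min\{(1+|t-s|)^{-b},(1+\max(y,y'))^{-\nu}\}.$$
For either choice of $\mu$, it follows that $\sum_i\operatorname{Var}V_i\le CU\Gamma$.

Variables $V_i$ of the same parity depend on parts of the path at distance at least $N-1\ge N/2$. Apply the coupling lemma recursively within each parity. This makes them independent, at an $L^1$ cost to $\bar Y_I$ of at most $CHN^{-b}\le CH^{1-\nu}$. Now apply Bernstein's inequality to the two independent sums, and Markov's inequality to the truncation and coupling errors. ∎

For $s\in[0,1]$, the minimum in $\Gamma$ is at most $(1+u)^{-bs}(1+y)^{-\nu(1-s)}$.

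*Regular case.* Choosing $1/b<s<1-2/\nu$ gives $\Gamma\le C$. Take $U=T-1$ and $z=\sqrt{x/U}$, and define $H$ by $H^{1+\nu/b}=\sqrt{U/x}$. The deviation in Lemma 5.1 is then at most $C\sigma$. Moreover
$$H^{1-\nu}/z=H^{2-\nu+\nu/b}=(x/U)^{a_0}$$
for some $a_0>0$. This is at most $Ce^{-x}$ when $x\le(a_0/2)\ln T$. Condition (A3) completes the proof.

*Irregular case.* Choose $s\in[0,1]$ with $1-2/\nu<s<1/b$. Then
$$\Gamma\le CN^{1-bs}H^{2-\nu(1-s)}\le CNH^{2-\nu}.$$
Take $U=(T-1)/(2q)$ and $H=U^{b/(\nu(b+1))}$, so that $NH^\nu=2U$ and $H^{1-\nu}=U^{-\theta}$. Apply Lemma 5.1 with $5$ in place of $x$, and with $z$ a large multiple of $U^{-\theta}$. Together with (A3), this gives, on each of the $q$ intervals,
$$P\big(|\bar Y_I-m|>C(\sigma+h^\beta)\big)\le1/8 .$$
If the median violates this bound, then at least $q/2$ of these events occur. Couple their indicators with independent ones and use Hoeffding's inequality. The probability of a violation is at most
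$$e^{-9q/32}+4qK(U-1)^{-b},$$
which is at most $Ce^{-x}$ for $x\le(b/2)\ln T$. ∎

### 5.2 Proof of Theorem 3.1

We first show that
$$L\le C2^{j_\beta}.\tag{5.1}$$
If $j_\beta=J$, this follows from $L\le\ln(e+\delta^{-\beta})$ and $2^J\asymp\ln(1/\delta)$. If $j_\beta<J$, it follows from $\sigma\delta^{-\beta}<\ell_{j_\beta+1}^\beta$.

Let $\Omega_j$ be the event that the bound of Theorem 2.1 holds at the lags $\delta$ and $\ell_j\delta$. For $j\le j_\beta$, the quantity $(\ell_j\delta)^\beta\le\max\{\sigma,(2\delta)^\beta\}$ is small. Since $m\ge1/K$, taking logarithms gives, on $\Omega_j$,
$$|\hat\gamma_j-\gamma|\le C_12^{-j}\big(\sigma+(\ell_j\delta)^\beta\big),\tag{5.2}$$
where $C_1$ depends only on $k,\nu,b,K$. With (5.1), this proves (a).

For (b), put $\Lambda_0=4C_1$ and work on $\bigcap_{j\le J}\Omega_j$. Fix $i_0$ with $\Lambda(i_0)\ge\Lambda_0$, and let $j'=\min\{j_\beta,(J-i_0)_+\}$. If $j'\ge1$, then (5.2) gives, for all $i\le j'$,
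$$|\hat\gamma_{j'}-\hat\gamma_i|\le4C_1\sigma2^{-i}\le\Lambda(J-i)\sigma2^{-i}.$$
Hence $\hat\jmath\ge j'$, which is also trivially true if $j'=0$. Therefore
$$|\hat\gamma-\gamma|\le\Lambda(J-j')\sigma2^{-j'}+|\hat\gamma_{j'}-\gamma|.$$
Finally, $j'\ge j_\beta-i_0$ and $\Lambda(J-j')\le\max\{\Lambda(i_0),\Lambda(J-j_\beta)\}$. We conclude by (5.1) and (5.2). ∎

### 5.3 Proof of Theorem 3.2

Let $w_s$ be the value of $\ln(T_n/\delta_n)$ at the $s$-th computation. Then $w_{s+1}\ge w_s+\ln2$. By (3.1), $x=2\ln w_s\asymp\ln\ln T_n$, so Theorem 3.1(b) applies for large $s$. Its exceptional probability is at most $Cw_s^{-2}\ln w_s$, which is summable. By the Borel–Cantelli lemma, its error bound holds almost surely for all large $s$.

Under (a), this bound is $C\psi(\sigma,\delta)$. Under (b) the same is true:

- If $a\beta>\theta$, then $L\ge c\ln(1/\delta_n)$, so $J-j_\beta$ is bounded by (5.1).
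- If $a\beta<\theta$, then $(1+J)\sigma=o(\delta_n^\beta)$.

The function $\psi$ changes by a bounded factor when its arguments do. Between two computations, $T_n$ and $\delta_n$ change by less than a factor $2$, so the bound extends to all large $n$. ∎

### 5.4 Processes with prescribed increment moments

As in the lower bound of Hall and Welsh (1984) for a tail index, we change the exponent below a threshold scale. Here the modified power law must be realized exactly by a process, and the part of the change below $\delta$ must be invisible on the grid.

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. Let $D=h\,d/dh$. For $r\le1$, let $\mathcal B$ be the space of $C^3$ functions on $(0,r]$ with
$$\|f\|_{\mathcal B}=\sum_{j=0}^3\frac1{j!}\sup|D^jf|<\infty.$$
By the Leibniz rule, $\mathcal B$ is a Banach algebra.

#### 5.4.1 Gaussian components

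**Lemma 5.2** *There are $\kappa,\eta_1,r_1>0$, depending only on $\gamma_0$, with the following property. Let $r\le r_1$. Let $F\in C^3(0,r]$ satisfy $|D^jF|\le\eta_1$ for $j=1,2,3$, and $|F|\le\eta_1$ on $[r/2,r]$. Then there is a centred stationary Gaussian process with continuous paths whose covariance $R$ vanishes outside $[-1,1]$ and satisfies*
$$R(0)=\kappa,\qquad2(\kappa-R(h))=h^{2\gamma_0}e^{F(h)}\quad(0<h\le r/2).$$
*For $0<h<r$, $R(h)$ depends on $F$ only through $F(h)$. For $h\ge r$, it does not depend on $F$.*

*Proof.* Take a smooth even function $\rho$ supported in $[-1,1]$, with $\rho(0)=1$ and Fourier transform $\hat\rho>0$. The normalized square of the autocorrelation of a small bump is such a function.

The Fourier transform of $-\frac12|h|^{2\gamma_0}\chi(h)$ is equivalent at infinity to a positive multiple of $|\xi|^{-1-2\gamma_0}$. So, for large $\kappa$, the function $R_*=\kappa\rho-\frac12|h|^{2\gamma_0}\chi$ satisfies
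$$\hat R_*(\xi)\ge c(1+|\xi|)^{-1-2\gamma_0}.$$
Put $v_*=2(\kappa-R_*)$. Then $|v_*^{(j)}(h)|\le Ch^{2\gamma_0-j}$ for $h>0$ and $j\le3$. For small $r$, we also have $\|\ln(v_*/h^{2\gamma_0})\|_{\mathcal B}\le Cr^{2-2\gamma_0}$.

For $h>0$, define
$$g(h)=\chi(h/r)\big\{F(h)-\ln(v_*(h)/h^{2\gamma_0})\big\},\qquad R=\kappa-\tfrac12v_*e^g,$$
with $g=0$ on $[r,\infty)$, and extend both evenly. For $j=1,2,3$,
$$|D^jg|\le\eta':=C(\eta_1+r_1^{2-2\gamma_0}).$$
For small $\eta'$, $R$ is continuous and has all the stated properties, provided $\hat R\ge0$. We now check this.

Fix $\xi>0$. Put $s=\min(1,1/\xi)$, $a=e^{g(s)}$ and $w=v_*(e^g-a)$. Let $\varsigma=\min(\gamma_0,1-\gamma_0)$, and assume $\eta'\le\varsigma/2$. Since $|g(h)-g(s)|\le\eta'|\ln(h/s)|$,
$$|w^{(j)}(h)|\le C\eta'a\,h^{2\gamma_0-j}\max(h/s,s/h)^\varsigma,\qquad h>0,\ j\le3.$$
If $\xi\le1$, then $a=1$ and $|\hat R-\hat R_*|\le C\eta'$. If $\xi>1$, write
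$$R-aR_*=-\tfrac12w\,\chi(\cdot/s)+\big[\kappa(1-a)-\tfrac12w\,(1-\chi(\cdot/s))\big].$$
The first term has $L^1$ norm at most $C\eta'as^{1+2\gamma_0}$. The bracket is $C^3$ with compact support. Its third derivative has $L^1$ norm at most $C\eta'as^{2\gamma_0-2}$, because $2\gamma_0+\varsigma<2$. Integrating it by parts three times, we obtain in both cases
$$\hat R(\xi)\ge a(c-C\eta')(1+\xi)^{-1-2\gamma_0}>0$$
for small $\eta'$. Bochner's theorem and Kolmogorov's continuity criterion finish the proof. ∎

#### 5.4.2 Adding random bursts

Let $0\le p\le1$, $H\ge2$ and $N\ge\max(1,\ln H)$. Put $\phi(t)=H^{\chi(t/N)}-1$. With $\tau$ uniform on $[-2N,2N]$, set
$$A=E(1+\phi(\tau)^2)^{k/2},\qquad\bar p=4pe^{-8p},\qquad M=1-\bar p+\bar pA,\qquad\lambda=\bar pA/M.$$
Note that $cH^k\le A\le H^k$, $M\ge1$ and $\lambda\le1$.

Let $\Pi$ be a Poisson process on $\mathbb R$ with intensity $p/N$. Its points carry independent copies of a random mark $y\in\mathcal B$.

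**Lemma 5.3** *There are $r,\eta\in(0,1/2]$, depending only on $k$ and $\gamma_0$, with the following property. Suppose that $\|y\|_{\mathcal B}\le\eta$. Let $f\in C^3(0,r]$ vanish on $[r/2,r]$ and satisfy $|D^jf|\le\eta$ for $j=1,2,3$. Put $v(h)=h^{2\gamma_0}e^{2f(h)}$. Then there is a stationary process $X$ with continuous paths, centred Gaussian given the marked process $\Pi$, such that:*

*(i) For $h\le r/2$, with $c_k=E|\mathcal N(0,1)|^k$,*
$$E|X_h-X_0|^k=c_kM\,v(h)^{k/2}\big(1+\lambda Ey(h)\big).$$

*(ii) For $h\le r/2$, the conditional variance of $X_h-X_0$ is at most $2H^2v(h)$. It equals $v(h)$ with probability at least $1-\bar p$.*

*(iii) $\alpha(u)\le60p$ for $u\geq1$, and $\alpha(u)=0$ for $u>10N$.*

*(iv) The conditional law of $(X_{i\delta})_{0\le i\delta\le T}$ depends only on $N$, $H$, the marked points in $[-5N,T+5N]$, and the restriction of $f$ to $[\delta,r]$.*

*Proof.* Retain the points of $\Pi$ that have no other point within distance $4N$; this is Matérn's hard-core thinning. Set
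$$X_t=G_t+\sum_{\tau\text{ retained}}\phi(t-\tau)Z^\tau_t .$$
Given the marked process, $G$ and the $Z^\tau$ are independent processes from Lemma 5.2. We take $F=2f$ for $G$. For $Z^\tau$ we take $F=2f+\ln(1+\omega)$, where $\omega\in\mathcal B$ is a function of the mark of $\tau$, constructed below.

Only a retained point in $[-2N,2N]$ can affect $X_h-X_0$. There is at most one. It exists with probability $\bar p$, and its position $\tau$ is then uniform and independent of its mark. Write $\phi_h=\phi(h-\tau)$. For $h\le r/2$, the conditional variance of $X_h-X_0$ is
$$v+\phi_0\phi_hv(1+\omega)+\kappa(\phi_h-\phi_0)^2=v(1+\phi_0^2)\big\{1+a_\tau\omega+(1+\omega)u_\tau+u'_\tau\big\},\tag{5.3}$$
where, as functions on $(0,r]$,
$$a_\tau=\frac{\phi_0^2}{1+\phi_0^2},\qquad u_\tau=\frac{\phi_0(\phi_h-\phi_0)}{1+\phi_0^2},\qquad u'_\tau=\frac{\kappa(\phi_h-\phi_0)^2}{v(1+\phi_0^2)}.$$

Since $\ln H\le N$ and $N\geq1$, the first four derivatives of $\ln(1+\phi)$ are bounded uniformly in $N$ and $H$. Hence $(\phi_h-\phi_0)/(h(1+\phi_0))$ is uniformly bounded in $\mathcal B$. Also $|f(h)|\le\eta\ln(r/h)$, so $\|h^2/v\|_{\mathcal B}\le Cr^{2-2\gamma_0}$ when $\eta\le1-\gamma_0$. Consequently, uniformly in $\tau,N,H$,
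$$\|u_\tau\|_{\mathcal B}+\|u'_\tau\|_{\mathcal B}\le e_r:=C(r+r^{2-2\gamma_0}).$$

Let $\tilde E$ denote averaging over $\tau$ with weight $(1+\phi_0^2)^{k/2}/A$. The set $\{|\tau|\le N/2\}$ has weight at least $1/4$, and $a_\tau\ge1/2$ on it. Thus $\bar a:=\tilde Ea_\tau\ge1/8$. We solve
$$\Phi(\omega):=\tilde E\big\{1+a_\tau\omega+(1+\omega)u_\tau+u'_\tau\big\}^{k/2}=1+y.\tag{5.4}$$
Consider the map
$$\omega\mapsto\omega-\frac2{k\bar a}\big(\Phi(\omega)-1-y\big)$$
on the ball $\|\omega\|_{\mathcal B}\le\zeta$. By the binomial series in $\mathcal B$, for small $\zeta$ and $e_r$ its Lipschitz constant is at most $C(\zeta+e_r)$. Its value at $0$ has norm at most $C(\eta+e_r)$.

Choose $\zeta$ small, and then $r$ and $\eta$ small. The map is then a contraction of the ball, the braces in (5.3) lie in $[1/2,2]$, and both choices of $F$ satisfy the hypotheses of Lemma 5.2. Let $\omega$ be the fixed point. The iteration started at $0$ acts pointwise in $h$. So, for given $h,N,H$, the value $\omega(h)$ is a measurable function of $y(h)$ and $f(h)$ alone.

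By (5.3) and (5.4),
$$E|X_h-X_0|^k=c_kv^{k/2}\{1-\bar p+\bar pA(1+Ey)\},$$
which is (i). Part (ii) follows from (5.3). Part (iv) holds because the sample involves covariances only at lag $0$ and at lags at least $\delta$, and these depend pointwise on $f$ and the marks.

For (iii), $X_t$ depends only on $G_t$ and on the points within $5N$ of $t$, with their attached processes. So $\alpha(u)=0$ for $u>10N$. For $1\le u\le10N$, delete the points of $\Pi$ in $[t-5N,t+u+5N]$. This changes $X$ with probability at most $20p$. After the deletion, the past before $t$ and the future after $t+u$ are independent. Hence $\alpha(u)\le60p$. ∎

#### 5.4.3 Changing the exponent

A *window* is an interval $w=[d_w/2,h_w]$ with $0<d_w\le h_w\le r/2$. Define
$$g_w(h)=\chi(h/h_w)\ln(h/h_w),\qquad\tilde g_w(h)=\begin{cases}g_w(h)\,(1-\chi(h/d_w))&\text{if }d_w<h_w,\\0&\text{if }d_w=h_w.\end{cases}$$
Then $\tilde g_w$ is supported in $w$, and
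$$g_w=\tilde g_w\text{ on }[d_w,r],\qquad\|\tilde g_w\|_{\mathcal B}\le C\big(1+\ln(h_w/d_w)\big).\tag{5.5}$$

Fix a finite or countable family of disjoint windows. Successive values of $h_w$ differ by a factor of at least $2$. Given $\varepsilon=(\varepsilon_w)$, put $t_w=\varepsilon_w\|\tilde g_w\|_{\mathcal B}$. For a small constant $c_1$, call $\varepsilon$ *admissible* if
$$0\le\varepsilon_w\le c_1h_w^\beta,\qquad\sum_wt_w^2\le c_1^2 .$$
For such $\varepsilon$ we always take
$$f=\sum_w\varepsilon_w(g_w-\tilde g_w).\tag{5.6}$$
For $j=1,2,3$ we have $|D^jf|\le C\sum_w\varepsilon_w+C\sup_wt_w\le Cc_1$. So $f$ satisfies the hypotheses of Lemma 5.3 when $c_1$ is small.

**Lemma 5.4** *Let $\varepsilon$ be admissible, $pN^b\le1$ and $pH^{k\nu}\le2^{k\nu}$. Suppose that the marks satisfy $\|y\|_{\mathcal B}\le\eta$ and*
$$1+\lambda Ey=\exp\Big(k\sum_w\varepsilon_w\tilde g_w\Big).\tag{5.7}$$
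*Then the process of Lemma 5.3 belongs to $\mathcal C$ for $K\ge K_0$, with $\gamma=\gamma_0+\sum_w\varepsilon_w$.*

*Proof.* By Lemma 5.3(i), (5.6) and (5.7), for $h\le r/2$,
$$EY_t(h)=m\exp\Big(k\sum_w\varepsilon_w\{g_w(h)-\ln(h/h_w)\}\Big),\qquad m=c_kM\prod_wh_w^{-k\varepsilon_w}.$$
We have $1\le M\le C$ and $\sum_wh_w^\beta\ln(1/h_w)\le C$, so $m$ lies between two positive constants. The sum in the exponential is bounded in modulus by
$$c_1\sum_{h_w\le2h}h_w^\beta|\ln(h/h_w)|\le Ch^\beta .$$
This proves (A3). Since $1+\lambda Ey\ge1/2$, it also gives $v(h)\le Ch^{2\gamma}$. Lemma 5.3(ii) then yields $EY_t(h)^\nu\le C(1+pH^{k\nu})$, which proves (A1). Lemma 5.3(iii) gives $\alpha(u)\le60\cdot10^bu^{-b}$, which is (A2). ∎

In the regular case we use the following family. Take $p=N=1$ and $H=2$, so that $\lambda$ is a positive constant. Let $z_w=\tilde g_w/\|\tilde g_w\|_{\mathcal B}$, or $z_w=0$ if $\tilde g_w=0$. Using independent signs $s_{w,i}\in\{-1,1\}$, define
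$$y=\frac\eta4\sum_w\sum_{i\ge1}s_{w,i}2^{-i}z_w^i,\qquad Es_{w,i}=\frac{4(2kt_w)^i}{\eta\lambda\,i!}.$$
The prescribed means lie in $[0,1]$ for small $c_1$. Since the windows are disjoint, $\|y\|_{\mathcal B}\le\eta$ and
$$\lambda Ey=\sum_w\big(e^{k\varepsilon_w\tilde g_w}-1\big)=\exp\Big(k\sum_w\varepsilon_w\tilde g_w\Big)-1 .$$
So Lemma 5.4 applies. Denote by $P_\varepsilon$ the law of the resulting process. By Lemma 5.3, it has finite range of dependence and uniformly sub-Gaussian normalized increments.

**Lemma 5.5** *Let $\varepsilon$ be admissible, and let $\mathcal W$ be a set of windows with $d_w\le\delta$. Obtain $\varepsilon'$ from $\varepsilon$ by setting the coordinates in $\mathcal W$ to zero. If $T\ge1$ and the event $B$ depends only on $(X_{i\delta})_{0\le i\delta\le T}$, then*
$$P_\varepsilon(B)^2\le P_{\varepsilon'}(B)\exp\Big(C_2T\sum_{w\in\mathcal W}t_w^2\Big).$$

*Proof.* By (5.5) and (5.6), the two functions $f$ agree on $[\delta,r]$. By Lemma 5.3(iv), the sample has the same conditional law under both hypotheses, given the points in $[-5,T+5]$ and their sign arrays.

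Let $Q,Q'$ be the two laws of one sign array. They differ only on $\mathcal W$, where the signs are fair under $Q'$. Hence
$$\int\Big(\frac{dQ}{dQ'}\Big)^2dQ'=\prod_{w\in\mathcal W}\prod_{i\ge1}\big(1+(E_Qs_{w,i})^2\big)\le1+C\sum_{w\in\mathcal W}t_w^2 .$$
The number of points is Poisson with mean $T+10$. So the likelihood ratio of the marked processes has second moment at most $\exp(C(T+10)\sum_{\mathcal W}t_w^2)$. The Cauchy–Schwarz inequality concludes the proof. ∎

### 5.5 Proof of Theorem 3.3

Use a single window, with
$$d_w=\delta,\qquad h_w=\max\{\delta,(\sigma/L)^{1/\beta}\},\qquad\varepsilon=c'h_w^\beta\ge c'\psi(\sigma,\delta)/2,$$
where $c'$ is a small constant. If $h_w=\delta$, then $t_w=0$. Otherwise $\varepsilon=c'\sigma/L$ and $\ln(h_w/\delta)\le L/\beta$. In both cases (5.5) gives $t_w\le Cc'\sigma$, and $\varepsilon$ is admissible.

Let $B=\{|\check\gamma-\gamma_0-\varepsilon|<\varepsilon/2\}$. The error is at least $\varepsilon/2$ on $B$ if the exponent is $\gamma_0$, and on $B^c$ if it is $\gamma_0+\varepsilon$.

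*Regular case.* Since $T\sigma^2=x$, Lemma 5.5 gives $P_\varepsilon(B)^2\le e^xP_0(B)$ for small $c'$. So either $P_\varepsilon(B^c)\ge1/2$ or $P_0(B)\ge e^{-x}/4$.

*Irregular case.* Take
$$p=(x/T)^{b/(b+1)},\qquad N=p^{-1/b},\qquad H=p^{-1/(k\nu)}.$$
For large $T/x$, these satisfy the conditions of Lemmas 5.3 and 5.4, and $\lambda\asymp p^{1-1/\nu}=\sigma$. The deterministic mark $y=(e^{k\varepsilon\tilde g_w}-1)/\lambda$ satisfies (5.7), and $\|y\|_{\mathcal B}\le Cc'\le\eta$. Let $P'$ be the law of this process.

Let $P$ be the law obtained with the same $N,H$, zero intensity and $\varepsilon=0$. Both processes belong to $\mathcal C$.

Under $P'$, the interval $[-5N,T+5N]$ contains no point with probability $e^{-x-10p}\ge e^{-x}/2$. By Lemma 5.3(iv), the sample then has the same law as under $P$. Thus $P'(B^c)\ge\frac12e^{-x}P(B^c)$. So either $P(B)\ge1/2$ or $P'(B^c)\ge e^{-x}/4$. ∎

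### 5.6 Proof of Theorem 3.4

We build the process in successive rounds. Within a round we use a change of measure over disjoint events, in the spirit of Farrell (1964).

A *round* consists of indices $n_1<\dots<n_q$, windows $w(1),\dots,w(q)$ that are pairwise equal or disjoint, and positive numbers $\varepsilon^{(1)},\dots,\varepsilon^{(q)}$. With $t^{(j)}=\varepsilon^{(j)}\|\tilde g_{w(j)}\|_{\mathcal B}$, we require
$$\varepsilon^{(j+1)}\le\varepsilon^{(j)}/2,\qquad c_2\psi_{n_j}\le\varepsilon^{(j)}\le c_1h_{w(j)}^\beta,\tag{5.8}$$
$$d_{w(j)}\le\delta_{n_j},\qquad C_2T_{n_j}(t^{(j)})^2\le\tfrac12\ln q.\tag{5.9}$$

#### 5.6.1 Existence of rounds

We claim that, for a fixed $c_2>0$, there are rounds with $n_1$ and $q$ arbitrarily large and with all $h_{w(j)}$ and $t^{(j)}$ arbitrarily small.

Suppose first that $\delta_n^\beta\ge\sigma_n$ for infinitely many $n$. Choose the $n_j$ among these, with $\delta_{n_j}$ decreasing fast enough. Take $d_{w(j)}=h_{w(j)}=\delta_{n_j}$ and $\varepsilon^{(j)}=c_1\delta_{n_j}^\beta$. Then $t^{(j)}=0$ and $\psi_{n_j}\le2\delta_{n_j}^\beta$, which proves the claim.

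Otherwise $\delta_n^\beta<\sigma_n$ for all large $n$. Let $R_n$ be the length of $I_n=[\delta_n/2,\sigma_n^{1/\beta}]$ on the logarithmic scale. Then
$$R_n\asymp\ln(e+\sigma_n\delta_n^{-\beta}),\qquad\psi_n\asymp\sigma_n/R_n.$$
Fix a large $T$, and select indices in three steps.

1. Since $T_{n+1}/T_n$ is bounded, we can choose at least $c\ln T$ indices with $T_n\in[T,T^2]$ and successive ratios at least $8$. Along them, $\sigma_n$ is at least halved at each step.
2. By (3.1), their values $R_n$ fall into $O(\ln\ln T)$ dyadic classes. Keep the most populated class, say $[R/2,R)$.
3. Group the remaining indices by the integer $i=\lfloor R^{-1}\ln(\delta_n/2)\rfloor$. Keep the groups with even $i$ or those with odd $i$, whichever contain more indices.

There remain $q\ge\sqrt{\ln T}$ indices. On the logarithmic scale, the intervals $I_n$ of group $i$ lie in $[iR,(i+2)R)$. So the convex hulls of the retained groups are disjoint windows of logarithmic length less than $2R$.

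Let $w(j)$ be the window containing $I_{n_j}$, and put $\varepsilon^{(j)}=c'\sigma_{n_j}/(1+R)$ with $c'\le c_1$. Then (5.8) holds. By (5.5), $t^{(j)}\le Cc'\sigma_{n_j}$, so
$$T_{n_j}(t^{(j)})^2\le Cc'^2\ln\ln T.$$
This gives (5.9) for small $c'$. Letting $T$ grow proves the claim.

#### 5.6.2 Choice of the process

By the claim, we can choose successive rounds $l=1,2,\dots$, of sizes $q\ge16^l$, whose distinct windows are all disjoint. We arrange that the sum over all rounds of $\max_j(t^{(j)})^2$ is at most $c_1^2$. We also arrange that, for each round with last index $n_q$:

- the windows of all later rounds lie below $\delta_{n_q}$;
- the sum over later rounds of $\max_j\varepsilon^{(j)}$ is at most $\varepsilon^{(q)}/8$;
- the sum over later rounds of $\max_j(t^{(j)})^2$ is at most $1/T_{n_q}$.

This fixes the family of windows. In each round we shall choose one index $j$, set $\varepsilon_{w(j)}=\varepsilon^{(j)}$, and set the other coordinates of that round to zero. Any such choice is admissible.

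Suppose the choices before round $l$ have been made. Let $P^{(0)}$ be the law with all remaining coordinates zero. Let $P^{(j)}$ be the law obtained by also setting $\varepsilon_{w(j)}=\varepsilon^{(j)}$, and let $\gamma^{(j)}$ be its exponent. Define
$$B_j=\big\{|\check\gamma_{n_i}-\gamma^{(j)}|<\varepsilon^{(i)}/4\text{ for all }i\le j\big\}.$$
These events are disjoint, because $|\gamma^{(i)}-\gamma^{(j)}|\ge\varepsilon^{(i)}/2$ for $i<j$. Since the grids are nested, $B_j$ depends only on the sample at stage $n_j$. Lemma 5.5 and (5.9) give
$$\sum_{j=1}^qP^{(j)}(B_j)^2\le\sqrt q\,\sum_{j=1}^qP^{(0)}(B_j)\le\sqrt q .$$
Choose $j$ with $P^{(j)}(B_j)\le q^{-1/4}\le2^{-l}$, and write $B^l$ for this event $B_j$.

Let $\varepsilon$ be the result of all these choices, and let $\gamma$ be its exponent. Apply Lemma 5.5 with $\mathcal W$ the windows of the rounds after $l$. It gives $P_\varepsilon(B^l)^2\le e^{C_2}2^{-l}$. By the Borel–Cantelli lemma, $P_\varepsilon$-almost surely only finitely many $B^l$ occur.

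Outside $B^l$, some index $n_i$ of round $l$ satisfies
$$|\check\gamma_{n_i}-\gamma|\ge\varepsilon^{(i)}/4-\varepsilon^{(q)}/8\ge c_2\psi_{n_i}/8 .$$
This proves the lower bound. Taking all the windows close to $0$ makes $\gamma-\gamma_0$ as small as we wish. ∎

### 5.7 Proof of Proposition 4.1

Decreasing $b$ if necessary, we may assume $1/b+2/\nu\ne1$.

By (A1), $EQ_T(h)\le CTh^{k\gamma}$. For each integer $T$, Markov's inequality and the Borel–Cantelli lemma give $Q_T(2^{-j})\le j^22^{-jk\gamma}$ for all large $j$, almost surely. Since $\gamma^\circ_T$ is nonincreasing in $T$, almost surely $\gamma^\circ_T\ge\gamma$ for all $T$.

Now take $T$ large and $x=c_0\ln T$. Then $Q_T(h)\ge S(h)$. By Theorem 2.1, for all large $j$ the event $\{Q_T(2^{-j})\ge m2^{-jk\gamma}/2\}$ has probability at least $1-CT^{-c_0}$. So, with at least this probability, it occurs for infinitely many $j$, and then $\gamma^\circ_T\le\gamma$. Letting $T\to\infty$ and using monotonicity completes the proof. ∎
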